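\documentclass[notitlepage,secnumarabic,onecolumn,tightenlines,nobibnotes,aps,pra]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Quantum Optimal Control via Convex Programs of Horizon-Independent Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The design of pulses for magnetic resonance, laser chemistry and quantum computing is a non-convex problem. The theorem of Marecek and Vala extracts an $\epsilon$-optimal pulse from a convex problem of unspecified size, assuming that the horizon is short enough for the Magnus expansion to converge and that the constraints are Archimedean. We remove both assumptions for problems with a $1$-Lipschitz terminal cost, a non-negative running cost of the controls, and pointwise constraints on the controls. For an $N$-level system, our convex program has $(N/\epsilon)^{O(N^2)}$ variables, whatever the horizon, the Hamiltonians and the amplitudes. If $N$ is fixed, the data are rational and polyhedral, and the terminal cost is efficiently computable, a Turing machine finds an $\epsilon$-optimal pulse, in compressed form, in time polynomial in $1/\epsilon$ and the bit length of the data. The run time thus depends polylogarithmically on the horizon, and the controls may be unbounded.
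\end{abstract}

\maketitle

\section{Introduction}

Controlled quantum systems typically evolve on several time scales at once. In magnetic resonance, spins precess far faster than they interact. In laser chemistry, a pulse spans many optical cycles. In quantum computing, a two-qubit gate lasts for hundreds of periods of either qubit. We refer to \cite{Koch} for a survey. In all these applications, the product of the horizon $T$ and the norm of the Hamiltonian is large.

Guarantees of global optimality are weakest in this regime. The main theorem of Marecek and Vala \cite{MV} states that an $\epsilon$-optimal control can be extracted from the solution of a convex problem, in the real-number model of Blum, Shub and Smale. It assumes an optimal control with $\int_0^T\|H(t)\|_{\rm op}\,dt<\pi$, so that the Magnus expansion converges, and an Archimedean condition, which bounds the controls. It does not bound the size of the convex problem. An overall convergence rate and a version for Turing machines are left open there.

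In this paper, we remove both assumptions for objectives made of a Lipschitz terminal cost and a non-negative running cost of the controls, under arbitrary pointwise constraints on the controls. The number of variables of our convex program depends only on the number of levels $N$ and on $\epsilon$. For rational polyhedral data and fixed $N$, we obtain a fully polynomial additive approximation scheme in the Turing model, with the horizon and the Hamiltonians written in binary. The class of objectives includes the trace distance, fidelity, energy, length and area considered in \cite{MV}. It does not include constraints that couple different times, such as slew-rate limits.

Related work falls into four groups.
(i) Polynomial optimisation has been applied to finitely parametrised pulses \cite{Bondar,Gate,Train}. Sakos et al.\ \cite{Sakos} give a randomised approximation scheme, using a quantum computer, for circuits with a constant number of parameters and polynomially bounded spectra.
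(ii) Semidefinite relaxations bound the performance of all pulses \cite{Zhang,Naceur}. The closest to our program is the hierarchy of Naceur and Balada Gaggioli \cite{Naceur}, whose bounds are rigorous and improve monotonically. Both are related to the occupation-measure method \cite{Vinter,LHPT}, which has been extended to impulsive controls \cite{Claeys} and has convergence rates with constants that depend on the dynamics \cite{KHJ}.
(iii) Dynamic programming \cite{Bardi} and complete search \cite{Houska} have explicit error bounds. For fixed $N$, a grid in time and state has size polynomial in $T\|H\|/\epsilon$, which is exponential in the bit length.
(iv) Unbounded controls have been treated geometrically, by passing to the quotient by the group that they generate \cite{KBG}.
To our knowledge, none of these approaches has a size bound independent of $T\|H\|$, or a run time polynomial in its logarithm.

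We use several known devices: smoothing by a positive polynomial kernel, as in \cite{FF}; positive cubature on a net, as in \cite{MNW}; the conversion of a flow into a Markov policy \cite{Altman}; and repeated pruning that preserves moments, as in \cite{LL}. Time-integrated convex formulations of quantum control also arise from the adversary bound \cite{Yolcu}. Our contribution has three parts. First, smoothing on the unitary group commutes with every control, so its error is paid only at the two ends of a trajectory. Second, a prescribed horizon can be enforced exactly by a clock that is read only coarsely. Third, an exponentially long pulse can be recovered by polynomially many linear programs.

\section{The Problem}

We set $\hbar=1$ and write $\|\cdot\|$ for the Frobenius norm. Given Hermitian $N\times N$ matrices $H_0,\dots,H_m$, consider
\begin{align}
\dot U(t)=A(u(t))\,U(t),\qquad U(0)=I,\qquad A(u)=-i\Big(H_0+\sum_{j=1}^m u_jH_j\Big).
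\end{align}
Let $\Upsilon\subseteq\RR^m$ be a non-empty Borel set, let $\ell:\Upsilon\to[0,\infty)$ be a Borel function, and let $\Phi:U(N)\to\RR$ be $1$-Lipschitz. Other Lipschitz constants are handled by rescaling the objective. A measurable control $u:[0,T]\to\Upsilon$ is \emph{admissible} if $u$ and $\ell(u)$ are integrable. The problem is
\begin{align}
\label{eq:qoc}
J^*=\inf_{u\ \rm admissible}J(u),\qquad J(u)=\Phi(U(T))+\int_0^T\ell(u(t))\,dt .
\end{align}
The horizon is either \emph{prescribed}, with $T>0$, or \emph{free}, in which case the infimum also runs over $T\ge0$. We do not assume that $\Upsilon$ is bounded or convex, that the system is controllable, or that the infimum is attained.

An instance is \emph{polyhedral of length $L$} if the following conditions hold.
\begin{itemize}
\item $\Upsilon$ is a polyhedron, possibly unbounded, and $\ell$ is affine.
\item The $H_j$, the inequalities defining $\Upsilon$, the coefficients of $\ell$ and the horizon, if prescribed, are rational, with total bit length $L\ge2$. A complex number is called rational if its real and imaginary parts are.
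\item $\Phi$ can be evaluated at a rational unitary matrix to accuracy $\delta$ in time polynomial in $L$, $1/\delta$ and the length of the matrix.
\end{itemize}
Auxiliary controls with $H_j=0$ make this class cover convex piecewise-linear running costs.

Even for one qubit, a good piecewise-constant control may need exponentially many pieces; see the Supplementary Material. Our algorithm therefore returns a \emph{pulse program}. This is a list in which each entry is either a constant control, with rational value in $\Upsilon$ and rational duration, or the concatenation of two earlier entries. The last entry is the control.

The propagator of a pulse program up to any rational time can be computed to $p$ bits in time polynomial in $p$ and the length of the data and the program. Indeed, constant pieces are handled by scaling and squaring, and each rounded product of nearly unitary matrices loses only a bounded number of bits. Restricting a program to an initial or final time interval is also a polynomial-time operation, performed by descending once through the list.

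\section{Notation and Definitions}

All accuracy parameters are reciprocals of integers greater than one. We work on a product $\Gamma$ of unitary groups, realised as block-diagonal $n\times n$ matrices, with Lie algebra $\fg$. The real and imaginary parts of the entries of the blocks embed $\Gamma$ in $\RR^D$, with inner product $\langle x,z\rangle=\re\tr x^\dagger z$. We have $n\le D/2$, and the diameter of $\Gamma$ is at most $D$. Integrals over $\Gamma$ use the Haar probability measure. Polynomials are real polynomials in the $D$ coordinates. For $B\in\fg$, put
\[
\partial_Bf(x)=\frac{d}{dt}f(e^{tB}x)\Big|_{t=0}.
\]
This is linear in $B$ and does not raise the degree of $f$.

The \emph{auxiliary problem} is \eqref{eq:qoc} on $\Gamma$ with a free horizon. Its data are an affine map $A:\RR^m\to\fg$, a running cost $\ell\ge0$ and a terminal cost $F$, which is $1$-Lipschitz unless stated otherwise. A \emph{pulse} $w$ is an admissible control of any duration, including the empty one. It has a propagator $g_w\in\Gamma$ and an integrated running cost $c_w\ge0$. The value of the auxiliary problem is
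\[
V=\inf_w\,\big(F(g_w)+c_w\big).
\]

For an accuracy $\delta$, define
\begin{align}
r=\lceil(7D/\delta)^3\rceil,\qquad \kappa(x,z)=\kappa_0\Big(\frac{n+\langle x,z\rangle}{2n}\Big)^r,
\end{align}
with $\kappa_0$ chosen so that $\int\kappa(x,z)\,dz=1$. On $\Gamma$, this kernel is non-negative and satisfies $\kappa(gx,gz)=\kappa(x,z)$.

\begin{proposition}
\label{p:kernel}
(i) For $x\in\Gamma$, we have $\int\kappa(x,z)\|x-z\|^2dz\le\delta^2$. For $z\in\Gamma$, the absolute values of the coefficients of the polynomial $\kappa(\cdot,z)$ sum to at most $\bar\kappa=2(3Dr)^DD^r$.

(ii) In time $(D/\delta)^{O(D)}$, one can list a $\delta$-dense set $X\subset\Gamma$ of rational matrices for which there exist weights $\omega_y\ge0$ with $\sum_{y\in X}\omega_yf(y)=\int f$ for all polynomials $f$ of degree at most $2r$.
\end{proposition}

We prove this in the Supplementary Material. The weights are used only in the analysis.

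Put $p_y(x)=\omega_y\kappa(x,y)$ and $\bar f(x)=\int\kappa(x,z)f(z)\,dz$. If $f$ has degree at most $r$, cubature and the invariance of $\kappa$ give
\begin{align}
\label{eq:commute}
\sum_{y\in X}p_y(x)f(gy)=\bar f(gx),\qquad \sum_{y\in X}p_y(x)\,\partial_Bf(y)=\partial_B\bar f(x)
\end{align}
for all $g,x\in\Gamma$ and $B\in\fg$. The second identity is the derivative of the first. Taking $f=1$ shows that $p(x)$ is a probability vector. Taking $f(y)=\|x-y\|^2$ shows that $\sum_yp_y(x)\|x-y\|^2\le\delta^2$. Hence every $1$-Lipschitz function $G$ satisfies
\begin{align}
\label{eq:lip}
\sum_{y\in X}p_y(x)G(y)\le G(x)+\delta,\qquad \bar G(x)\le G(x)+\delta .
\end{align}

\section{Our Approach}

Let $\cC_0\subset\fg\times\RR$ be the convex cone generated by the pairs $(A(u),z)$ with $u\in\Upsilon$ and $z\ge\ell(u)$. Let $\cC$ be any convex cone that contains $\cC_0$ and lies in its closure. Our convex program is
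\begin{align}
\label{eq:program}
\inf\quad&\sum_{y\in X}\big(a_y\|y-I\|+c_y+b_yF(y)\big)\\
\text{s.t.}\quad&\sum_{y\in X}\partial_{B_y}f(y)=\sum_{y\in X}(b_y-a_y)f(y)\quad\text{for all monomials $f$ of degree at most $r$},\notag\\
&(B_y,c_y)\in\cC\ \text{ for } y\in X,\qquad a,b\ \text{probability vectors on }X.\notag
\end{align}
It has $(D/\delta)^{O(D)}$ variables and equations, and no time grid. The identities \eqref{eq:commute} are exact, so no error builds up along a trajectory.

\begin{proposition}
\label{p:upper}
The infimum of \eqref{eq:program} is at most $V+2\delta$.
\end{proposition}

\begin{proof}
Given a pulse $u$ of duration $T$ with trajectory $U$, put
\[
a=p(I),\qquad b=p(U(T)),\qquad (B_y,c_y)=\int_0^Tp_y(U(t))\,\big(A(u(t)),\ell(u(t))\big)\,dt .
\]
In finite dimensions, the mean of a function with values in a convex set lies in that set, so $(B_y,c_y)\in\cC_0$. By \eqref{eq:commute},
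\[
\sum_y\partial_{B_y}f(y)=\int_0^T\frac{d}{dt}\bar f(U(t))\,dt=\bar f(U(T))-\bar f(I)=\sum_y(b_y-a_y)f(y).
\]
The sum of the $c_y$ is the running cost of the pulse. By \eqref{eq:lip}, the other two terms of the objective are at most $\delta$ and $F(U(T))+\delta$.
\end{proof}

To treat a prescribed horizon, we adjoin a clock. Subtracting a constant from $\ell$ only shifts $J$, so assume $\inf\ell=0$. Choose $u^0\in\Upsilon$ with $T\ell(u^0)\le\epsilon/4$, and write $A^0=A(u^0)$. Set
\[
\gamma=2N,\qquad q=4(\gamma+5)/\epsilon,\qquad M=q^{8N^2},\qquad\Lambda=8\gamma q,
\]
and define
\[
\chi(t)=e^{tA^0}\oplus\bigoplus_{0\le j<8N^2}e^{iq^jt/T}.
\]
The scalar blocks are the hands of the clock, each turning $q$ times faster than the previous one. The first block records the effect of waiting with the control $u^0$. The matrix $U(t)\oplus\chi(t)$ evolves in $\Gamma=U(N)^2\times U(1)^{8N^2}$, for which $D=20N^2$, with the generator $A(u)\oplus\dot\chi(0)$. We give this auxiliary problem the running cost $\ell+\gamma/T$ and the $(1+\Lambda)$-Lipschitz terminal cost
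\[
F(U\oplus\psi)=\Phi(U)+\Lambda\|\psi-\chi(T)\| .
\]

\begin{proposition}
\label{p:clock}
For this auxiliary problem, $V\le J^*+\gamma$. Conversely, by deleting at most one time interval from any pulse $w$ and appending a constant piece, one obtains an admissible control $u$ of duration exactly $T$ with
\[
J(u)\le F(g_w)+c_w-\gamma+\epsilon/2 .
\]
\end{proposition}

\begin{proof}
A control of duration $T$ has auxiliary objective $J+\gamma$, which gives the first claim. Now let $w$ have duration $T'$, and put $\Delta=\|\chi(T')-\chi(T)\|$. The two cases below overlap, so an approximation of $\Delta$ suffices to choose one.

Suppose that $T'>2T$ or $\Delta\ge1/(4q)$. Then $F(g_w)+c_w\ge\min\Phi+2\gamma\ge\max\Phi+\gamma$, because $U(N)$ has diameter $2\sqrt N\le\gamma$. We delete all of $w$ and use the constant control $u^0$, for which $J\le\max\Phi+\epsilon/4$.

Suppose that $T'\le2T$ and $\Delta\le1/(2q)$. Let $\sigma=(T'-T)/T$, so that $|\sigma|\le1$. If $j<8N^2$ and $|q^j\sigma|\le1$, then
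\[
|q^j\sigma|\le2|e^{iq^j\sigma}-1|\le2\Delta\le1/q .
\]
By induction, $|\sigma|\le1/M$. The first block of the clock also gives $\|e^{(T-T')A^0}-I\|\le1/(2q)$.

If $T'\le T$, we append $u^0$ for time $T-T'$. This moves the terminal unitary by at most $1/(2q)$.

If $T'>T$, we first cut out an approximate loop. The pairs $(U(t),e^{tA^0})$ along $w$ lie in $[-1,1]^{4N^2}$. Divide this cube into $(4Nq)^{4N^2}\le M$ cells of diameter $1/q$. Approximate the pairs at the $M+1$ times $0,T'/M,\dots,T'$ by points of the cube, to within $1/(2q)$. Two of these points, at times $t_1<t_2$, share a cell. Therefore
\[
\|U(t_2)-U(t_1)\|\le2/q,\qquad\|e^{(t_2-t_1)A^0}-I\|\le2/q,\qquad t_2-t_1\ge T/M\ge T'-T .
\]
Deleting $[t_1,t_2]$ changes the terminal unitary to $U(T')U(t_2)^{-1}U(t_1)$, which is within $2/q$ of $U(T')$. We then append $u^0$ for the time $(T-T')+(t_2-t_1)\in[0,T]$. This moves the unitary by at most $1/(2q)+2/q$.

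In both situations, the duration is now $T$, the terminal cost $\Phi$ has increased by at most $5/q$, and $\int\ell$ has increased by at most $\epsilon/4$. Since $\gamma T'/T\ge\gamma-\gamma/q$, we obtain
\[
J(u)\le F(g_w)+c_w-\gamma+\frac{\gamma+5}{q}+\frac\epsilon4=F(g_w)+c_w-\gamma+\frac\epsilon2.\qedhere
\]
\end{proof}

\section{The Constructive Argument}

We return to the auxiliary problem with $1$-Lipschitz $F$. A \emph{library} $\cW$ is a finite set of pulses that contains the empty pulse. Its \emph{starting cost} is the $1$-Lipschitz function
\[
S_\cW(x)=\min_{w\in\cW}\big(c_w+\|x-g_w\|\big)\le\|x-I\| .
\]

A \emph{walk} over $\cW$ consists of a random point $x_0\in\Gamma$ and a random finite sequence $w_1,\dots,w_\tau\in\cW$, with any joint law such that $\EE\tau<\infty$. Put $x_i=g_{w_i}x_{i-1}$. The \emph{length} of the walk is $\EE\tau$, and its \emph{cost} is
\[
\EE\Big[S_\cW(x_0)+\sum_{i=1}^\tau c_{w_i}+F(x_\tau)\Big].
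\]
Walks do not refer to $\delta$, $\kappa$ or $X$.

A \emph{plan} over $\cW$ consists of probability vectors $a,b$ on $X$ and numbers $\mu_{w,y}\ge0$ for $w\in\cW$ and $y\in X$. Its \emph{length} is $\sum\mu_{w,y}$, and its \emph{cost} is
\[
\sum_ya_yS_\cW(y)+\sum_{w,y}\mu_{w,y}c_w+\sum_yb_yF(y).
\]
Its \emph{residual} is the maximum, over monomials $f$ of degree at most $r$, of the absolute value of
\begin{align}
\label{eq:residual}
\sum_{w,y}\mu_{w,y}\big(f(g_wy)-f(y)\big)-\sum_y(b_y-a_y)f(y).
\end{align}
Walks and plans can be converted into one another at a loss that does not depend on their length.

\begin{proposition}
\label{p:convert}
(i) For every walk, there is a plan over the same library with the same length, zero residual, and cost at most $2\delta$ higher.

(ii) Let $\theta=\delta/(2D\bar\kappa)$. For every plan with residual at most $\theta$, there is a walk over the same library with no greater length and cost at most $3\delta$ higher.
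\end{proposition}

\begin{proof}
(i) Put $a=\EE\,p(x_0)$, $b=\EE\,p(x_\tau)$ and $\mu_{w,y}=\EE\sum_{i:\,w_i=w}p_y(x_{i-1})$. By \eqref{eq:commute}, the first sum in \eqref{eq:residual} is $\EE\sum_i(\bar f(x_i)-\bar f(x_{i-1}))$. It telescopes to the second sum. The length and the running cost are unchanged, and \eqref{eq:lip} applies to $S_\cW$ and $F$.

(ii) Define non-negative functions on $\Gamma$ by
\[
\alpha(z)=\sum_ya_y\kappa(y,z),\qquad\beta(z)=\sum_yb_y\kappa(y,z),\qquad\rho_w(z)=\sum_y\mu_{w,y}\kappa(y,z).
\]
For $f=\kappa(\cdot,z)$, the expression \eqref{eq:residual} equals
\[
e(z)=\sum_w\big(\rho_w(g_w^{-1}z)-\rho_w(z)\big)-\beta(z)+\alpha(z).
\]
Thus $|e|\le\theta\bar\kappa=\delta/(2D)$, and $\int e=0$. The positive and negative parts $e_\pm$ therefore have the same integral $s\le\delta/(2D)$. Put $\alpha'=\alpha+e_-$, $\beta'=\beta+e_+$ and $\rho=\beta'+\sum_w\rho_w$. Then we have the exact balance
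\begin{align}
\label{eq:balance}
\rho(z)=\alpha'(z)+\sum_w\rho_w(g_w^{-1}z).
\end{align}

Draw $x_0$ with density $\alpha'/(1+s)$. At a point $z$, apply the pulse $w$ with probability $\rho_w(z)/\rho(z)$, where $0/0=0$, and otherwise stop. The density of $x_i$ on the event $\tau\ge i$ is $Q^i\alpha'/(1+s)$, where
\[
(Q\nu)(z)=\sum_w(\nu\rho_w/\rho)(g_w^{-1}z).
\]
The operator $Q$ is monotone, and \eqref{eq:balance} reads $\rho=\alpha'+Q\rho$. By induction on the number of terms, $\sum_{i\ge0}Q^i\alpha'\le\rho$.

The expected number of uses of $w$ is consequently at most $\int\rho_w=\sum_y\mu_{w,y}$. This bounds the length and the running cost, and shows that the walk stops almost surely. The density of $x_\tau$ is at most $\beta'/(1+s)$. Both integrate to one, so they are equal almost everywhere.

It remains to compare the starting and terminal costs. By \eqref{eq:lip}, passing from $a$ to $\alpha$ raises the mean of $S_\cW$ by at most $\delta$. Passing to $\alpha'/(1+s)$ adds at most $sD\le\delta/2$, since $S_\cW$ varies by at most $D$. The same estimates hold for $b$ and $F$.
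\end{proof}

The walk may be exponentially long, so we do not simulate it. Instead, we repeatedly square the library and use a linear program to decide which products to keep.

\begin{proposition}
\label{p:square}
Let a library $\cW$, an integer $Z\ge1$ and an accuracy $\zeta$ be given, and put $k=\lceil\log_2(2DZ/\zeta)\rceil$. By solving $k$ linear programs, one finds a concatenation $w$ of members of $\cW$ such that
\[
F(g_w)+c_w\le C+\zeta
\]
whenever some walk over $\cW$ has length at most $Z$ and cost at most $C$. For polyhedral data and a library of rational constant pulses, $w$ is found as a pulse program in time polynomial in $(Dk/\zeta)^D$ and the bit length of the data and the library.
\end{proposition}

\begin{proof}
Within this proof, take $\delta=\zeta/(24k)$ and the corresponding $r$, $X$ and $\theta$. Let $R$ be the number of monomials of degree at most $r$. Starting from $\cW_0=\cW$, we construct libraries $\cW_j$ such that
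\begin{align}
\label{eq:invariant}
\text{some walk over $\cW_j$ has length at most $2^{-j}Z$ and cost at most $C+8j\delta$.}
\end{align}
The algorithm stores only the libraries.

Let $\cW'$ consist of all concatenations of two members of $\cW_j$. It contains $\cW_j$, so $S_{\cW'}\le S_{\cW_j}$. Take the walk in \eqref{eq:invariant}. When $\tau$ is even, group its steps in pairs. When $\tau$ is odd, start at $x_1$ and group the remaining steps in pairs. By the invariance of the norm,
\[
S_{\cW'}(x_1)\le S_{\cW_j}(x_0)+c_{w_1}.
\]
We thus obtain a walk over $\cW'$ with $\lfloor\tau/2\rfloor$ steps and no greater cost. Proposition~\ref{p:convert}(i) turns it into a plan of zero residual and length at most $2^{-j-1}Z$, at a loss of $2\delta$.

Now consider the linear program that minimises the cost of a plan over $\cW'$, subject to length at most $2^{-j-1}Z$ and residual at most $\theta/2$. In it, replace each coefficient $f(g_wy)-f(y)$ by an approximation within $\theta/(2Z)$, and each of $S_{\cW'}(y)$ and $F(y)$ by an approximation within $\delta/2$. The plan just constructed is feasible. An optimal vertex therefore has true residual at most $\theta$, and its true cost exceeds the cost of that plan by at most $2\delta$. Apart from non-negativity there are $2R+3$ constraints, so the vertex has at most $2R+3$ non-zero coordinates.

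Let $\cW_{j+1}$ consist of the pulses used by this vertex, the empty pulse, and, for each $y\in X$, one pulse that attains $S_{\cW'}(y)$ to within $\delta$. Then
\[
|\cW_{j+1}|\le2R+|X|+4 .
\]
Viewed as a plan over $\cW_{j+1}$, the vertex costs at most $\delta$ more. Proposition~\ref{p:convert}(ii) converts it into a walk at a loss of $3\delta$. The losses sum to $8\delta$, which proves \eqref{eq:invariant} for $j+1$.

For $j=k$, the walk makes a step with probability at most $2^{-k}Z\le\zeta/(2D)$. Replacing $F(x_\tau)$ by $F(x_0)$ thus raises its cost by at most $\zeta/2$. Hence some $x\in\Gamma$ satisfies
\[
S_{\cW_k}(x)+F(x)\le C+8k\delta+\zeta/2 .
\]
Moving $x$ to the nearest point of $X$ adds at most $2\delta$. We evaluate $c_w+\|y-g_w\|+F(y)$ to within $\delta$ for all $(w,y)\in\cW_k\times X$, and return the pulse of the best pair. Since $F$ is $1$-Lipschitz, it satisfies
\[
F(g_w)+c_w\le C+(8k+4)\delta+\zeta/2\le C+\zeta .
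\]

Finally, $R$ and $|X|$ are $(Dk/\zeta)^{O(D)}$, and $\log(Z/\theta)$ is polynomial in $Dk/\zeta$. Each round adds at most $2R+|X|+4$ entries to the pulse program. Running costs are computed exactly, over a common denominator, and propagators are needed to polynomially many bits. An optimal vertex of a rational linear program over a non-empty polytope can be found in polynomial time \cite{Schrijver}.
\end{proof}

\section{Main Result}

\begin{theorem}
\label{t:main}
Consider problem \eqref{eq:qoc} with a $1$-Lipschitz terminal cost, a non-negative running cost, any non-empty Borel set $\Upsilon$ of control values, and a prescribed or free horizon. For every accuracy $\epsilon$, there is an explicit convex program with
\[
(N/\epsilon)^{O(N^2)}
\]
variables, linear constraints and copies of the cone $\cC$, where the implied constant is absolute, such that the following hold.
\begin{enumerate}
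\item[(a)] Its infimum is at most $J^*+\epsilon$.
\item[(b)] From every feasible point, with objective value $C$, one can extract a piecewise-constant admissible control $u$ with $J(u)\le C+\epsilon$. A prescribed horizon is met exactly.
\item[(c)] If the set $\{(u,z):u\in\Upsilon,\ z\ge\ell(u)\}$ is semidefinite representable, the program can be written as a semidefinite program, with one homogenised copy of the representation for each copy of $\cC$. If that set is a polyhedron, it can be written as a linear program.
\end{enumerate}
For a polyhedral instance of length $L$, a deterministic Turing machine finds a pulse program with $J(u)\le J^*+\epsilon$ in time $L^{O(N^2)}(N/\epsilon)^{O(N^4)}$. If $\Upsilon$ is bounded and the horizon is prescribed, the time is $(LN/\epsilon)^{O(N^2)}$.
\end{theorem}

\begin{proof}
We define the program, extract a control, describe the cone, and then count bit operations.

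\emph{Step 1: the program.} For a free horizon, take \eqref{eq:program} with $\Gamma=U(N)$, $F=\Phi$ and $\delta=\epsilon/10$. For a prescribed horizon, take the auxiliary problem of Proposition~\ref{p:clock}, divide both of its costs by $1+\Lambda$, and use $\delta=\epsilon/(10(1+\Lambda))$. To express the objective in the original units, multiply it by $1+\Lambda$, subtract $\gamma$, and restore the constant removed from $J$. In both cases, $D\le20N^2$ and $1/\delta$ is polynomial in $N/\epsilon$. This gives the size bound. Claim (a) follows from Propositions~\ref{p:upper} and~\ref{p:clock}. In the remaining steps, $A$, $\ell$ and $F$ are the data of the normalised auxiliary problem.

\emph{Step 2: extraction.} Take a feasible point of \eqref{eq:program}, with normalised objective value $C'$. Each $(B_y,c_y)$ can be approximated arbitrarily well by a finite sum $\sum_it_i(A(u_i),z_i)$ with $t_i>0$, $u_i\in\Upsilon$ and $z_i\ge\ell(u_i)$. For $h>0$, let $w_y$ be the pulse that holds the values $u_i$ in turn, for times $ht_i$. As $h\to0$,
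\[
\frac{f(g_{w_y}y)-f(y)}{h}\longrightarrow\sum_it_i\,\partial_{A(u_i)}f(y),\qquad\text{while}\qquad\frac{c_{w_y}}h\le\sum_it_iz_i .
\]
Form a library from the $w_y$ and the empty pulse. Keep $a$ and $b$, set $\mu_{w_y,y}=1/h$, and set the other entries of $\mu$ to zero. For a sufficiently good approximation and a sufficiently large integer $1/h$, this plan has residual at most $\theta$ and cost at most $C'+\delta$. Its length is $Z=|X|/h$.

By Proposition~\ref{p:convert}(ii), there is a walk of length at most $Z$ and cost at most $C'+4\delta$. Proposition~\ref{p:square}, with $\zeta=\delta$, yields a piecewise-constant pulse $w$ with $F(g_w)+c_w\le C'+5\delta$. This proves (b) for a free horizon. For a prescribed horizon, the loss in the original units is $5\delta(1+\Lambda)=\epsilon/2$, and Proposition~\ref{p:clock} adds at most $\epsilon/2$.

\emph{Step 3: the cone.} Suppose that the set in (c) is a projection of $\{\xi:P_0+P(\xi)\succeq0\}$, with $P$ linear. The auxiliary generator and cost are affine in $\xi$. Homogenising this affine map gives a linear map on
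\[
\{(t,\xi):t\ge0,\ tP_0+P(\xi)\succeq0\}.
\]
Its image contains $\cC_0$, and points with $t>0$ are mapped into $\cC_0$. A point with $t=0$ is a limit of such points, as one sees by adding a small multiple of $(1,\xi^0)$ for a feasible $\xi^0$. The image is therefore a valid choice of $\cC$. For a polyhedron, the matrices can be taken diagonal. This proves (c).

\emph{Step 4: bit complexity.} For a polyhedral instance, run the construction with $\epsilon/3$ in place of $\epsilon$. A rational minimiser $u^0$ of $\ell$ is found by linear programming. Since $X$ is rational, \eqref{eq:program} is a linear program with exactly rational constraints, of bit length at most
\[
\Sigma=L^{O(1)}(N/\epsilon)^{O(N^2)}.
\]
It is feasible and bounded below. Only the objective coefficients of the probability vectors $a$ and $b$ need rounding. In time polynomial in $\Sigma$, we therefore find an exactly feasible rational point within $\epsilon/3$ of the optimum \cite{Schrijver}. By (a) and (b), the extracted control is $\epsilon$-optimal.

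This point has bit length polynomial in $\Sigma$, which takes the place of any bound on the controls. Let $(t_y,v_y)$ be its homogenised control variables at $y$. For a small rational $s>0$, let $w_y$ hold the value
\[
\frac{v_y+su^0}{t_y+s}\in\Upsilon\qquad\text{for time}\qquad h(t_y+s).
\]
Its propagator is $e^{hB_y'}$, where $B_y'=B_y+sA(u^0)$. For a monomial $f$ of degree at most $r$, the product rule gives $|\partial_Bf|\le r\|B\|$ and $|\partial_B^2f|\le r^2\|B\|^2$ on $\Gamma$. The plan in Step 2 thus has residual at most
\[
\sum_{y\in X}\big(sr\|A(u^0)\|+hr^2\|B_y'\|^2\big)
\]
and cost at most $C'+s|X|\ell(u^0)$. We can take $s$ and $h$ of bit length polynomial in $\Sigma$. Then the number $k$ of rounds in Proposition~\ref{p:square} is polynomial in $\Sigma$, and these rounds take time $\Sigma^{O(N^2)}$. Proposition~\ref{p:clock} needs a further $M+1=(N/\epsilon)^{O(N^2)}$ evaluations of the pulse program and one cut. This proves the first time bound.

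Suppose finally that the horizon is prescribed and $\Upsilon$ is bounded. Comparison with a feasible point with $a=b$ and zero cone variables gives $\sum_yc_y\le2D+1$. Since $c_y\ge\gamma t_y/(T(1+\Lambda))$, the ratios $t_y/T$ are bounded by a polynomial in $N/\epsilon$. Also $\|B_y\|\le t_y\max_{u\in\Upsilon}\|A(u)\|$. We can now take $\log(1/h)$, and hence $k$, polynomial in $LN/\epsilon$. This proves the second time bound.
\end{proof}

By (a) and (b), the infimum of the program is within $\epsilon$ of $J^*$. The theorem thus supplies an overall convergence rate, uniform over all horizons, Hamiltonians and control sets. For a general $\Upsilon$, optimising over $\cC$ and decomposing its points in Step 2 may be hard. This is why we claim a run time only for polyhedral instances.

The order $N^2$ of the exponent in the size bound cannot be improved by any deterministic method that accesses $\Phi$ through point values. If the $H_j$ with $j\ge1$ span the Hermitian matrices, $\Upsilon=\RR^m$ and $\ell=0$, then $J^*=\min\Phi$. For fixed $N$, the group $U(N)$ contains $\Omega(\epsilon^{-N^2})$ disjoint balls of radius $3\epsilon$. A method that misses one of them cannot distinguish $\Phi=0$ from a conical well of depth $3\epsilon$ in that ball, and so cannot estimate $J^*$ to within $\epsilon$.

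For the synthesis of a given gate, the result takes the following form.

\begin{coro}
Suppose that some admissible control reaches $U^*$ with running cost at most a given $E>0$, for a prescribed or a free horizon. From a convex program with $(N/\epsilon)^{O(N^2)}$ variables, one can extract an admissible control with $\|U(T)-U^*\|\le\epsilon$ and running cost at most $(1+\epsilon)E$. For polyhedral data, rational $U^*$ and $E$, and fixed $N$, this takes time polynomial in $1/\epsilon$ and the bit length.
\end{coro}

\begin{proof}
Use $\Phi(U)=\|U-U^*\|$ and the running cost $\epsilon\ell/(2E)$, so that $J^*\le\epsilon/2$. Theorem~\ref{t:main} gives a control with $J\le\epsilon/2+\epsilon^2/2$. Both terms of $J$ are non-negative, and the two bounds follow.
\end{proof}

With a free horizon and $\ell=1$, the corollary gives nearly time-optimal pulses. With a free horizon and $\ell=0$, it applies to every target of an operator-controllable system, and needs no estimate of the time required.

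\section{Conclusions}

For Lipschitz terminal costs, non-negative running costs and pointwise constraints on the controls, quantum optimal control reduces to a convex program whose number of variables is set by the dimension and the accuracy alone. Neither convergence of the Magnus expansion nor boundedness of the controls is needed. For polyhedral instances with a fixed number of levels, widely separated time scales cost only a polynomial in their bit length, and no rotating-wave approximation is made. This is consistent with the undecidability result of Bondar and Pechen \cite{BP}, which concerns the exact attainment of an objective.

The exponents are large, and we make no claim of practical efficiency. We do not know whether similar bounds hold under slew-rate or state constraints, or for open systems, where the invariance behind \eqref{eq:commute} is lost.

\appendix
\section{Supplementary Material}

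\subsection{Kernel and cubature}

\begin{proof}[Proof of Proposition~\ref{p:kernel}]
(i) For $0<s\le1$, comparison of Euclidean volumes shows that a maximal $s$-separated subset of $\Gamma$ has at most $(1+2\sqrt n/s)^D\le(3D/s)^D$ points. By invariance, every ball of radius $s$ in $\Gamma$ has measure at least $(s/3D)^D$.

On $\Gamma$, we have $\kappa(x,z)=\kappa_0(1-\|x-z\|^2/4n)^r$. Put $\eta=\delta^2/(64n)$. The ratio of a value of $\kappa$ at distance at least $\delta/2$ to a value at distance at most $\delta/4$ is at most
\[
\Big(\frac{1-4\eta}{1-\eta}\Big)^r\le e^{-3\eta r}\le e^{-r\delta^2/(11D)} .
\]
Our choice of $r$ exceeds $22D^2\delta^{-2}\ln(12D/\delta)$. The mass of $\kappa(x,\cdot)$ at distance at least $\delta/2$ from $x$ is therefore at most
\[
(12D/\delta)^De^{-r\delta^2/(11D)}\le(12D/\delta)^{-D}\le\frac{\delta^2}{144D^2}.
\]
So the second moment is at most $\delta^2/4+\delta^2/144\le\delta^2$.

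On the ball of radius $1/r$ we have $\kappa\ge\kappa_0/2$, and hence $\kappa_0\le2(3Dr)^D$. The absolute values of the coefficients of $(n+\langle\cdot,z\rangle)/2n$ sum to at most $D$. This gives the bound $\bar\kappa$.

(ii) Put $s=1/(10rD)\le\delta$. We first construct a rational $s$-dense set $X$. The Cayley map $B\mapsto2(I-B)^{-1}-I$ sends $\fg$ into $\Gamma$, preserves rationality, and is $2$-Lipschitz. By moving eigenvalues away from $-1$, we see that every point of $\Gamma$ is within $s/2$ of the image of some $B$ with $\|B\|=O(D/s)$. Let $X$ be the image of the points of $\fg$ in a slightly larger ball whose coordinates are multiples of $s/(4D)$. It is $s$-dense, and it can be listed in time $(D/s)^{O(D)}=(D/\delta)^{O(D)}$.

By Farkas' lemma, the weights exist if every polynomial $f$ of degree at most $2r$ that is non-negative on $X$ has $\int f\ge0$. We use the classical interpolation formula behind Bernstein's inequality \cite[Chapter 11]{Boas}: a trigonometric sum $\varphi$ with real frequencies in $[-\sigma,\sigma]$ satisfies
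\[
\varphi'(0)=\frac{4\sigma}{\pi^2}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(2j+1)^2}\,\varphi\Big(\frac{(2j+1)\pi}{2\sigma}\Big).
\]
The absolute values of the coefficients sum to $\sigma$. Let $(B_i)$ be an orthonormal basis of $\fg$, which has at most $D$ elements. Apply the formula to $\varphi(t)=f(e^{tB_i}x)$ with $\sigma=2r$, and integrate over $x$. The invariance of the measure gives $\int|\partial_{B_i}f|\le2r\int|f|$. This holds for every polynomial of degree at most $2r$, so it can be iterated.

For each $x\in\Gamma$, some point of $X$ has the form $e^Bx$ with $\|B\|\le\pi s/2\le2s$. Since $f(e^Bx)\ge0$, the Taylor series of $t\mapsto f(e^{tB}x)$ bounds the negative part of $f$:
\[
f_-(x)\le|f(e^Bx)-f(x)|\le\sum_{j\ge1}\frac{(2s)^j}{j!}\sum_{i_1,\dots,i_j}\big|\partial_{B_{i_1}}\cdots\partial_{B_{i_j}}f(x)\big| .
\]
Integration gives $\int f_-\le(e^{4rsD}-1)\int|f|\le\frac12\int|f|$, because $e^{0.4}<1.5$. Hence $\int f=\int|f|-2\int f_-\ge0$.
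\end{proof}

\subsection{Functionals}

\paragraph{Terminal costs.} For density matrices $\rho_0$ and $\rho^*$, the trace distance $\frac12\tr|U\rho_0U^\dagger-\rho^*|$ and the fidelity $\tr|\sqrt{\rho^*}\,U\sqrt{\rho_0}|$ are $1$-Lipschitz in $U$, by H\"older's inequality for Schatten norms. So is the gate fidelity $|\tr U^{*\dagger}U|/N$. Fidelities enter $\Phi$ with a minus sign.

\paragraph{Running costs.} The energy $\sum_ju_j^2$, the length $(\sum_ju_j^2)^{1/2}$ and the area $\sum_j|u_j|$, with any positive weights, have semidefinite representable epigraphs. Part (c) of Theorem~\ref{t:main} therefore applies to them whenever $\Upsilon$ is semidefinite representable. The area is polyhedral.

On a bounded polyhedron, the energy also reduces to a polyhedral instance, through the sawtooth expansion of the square \cite{Yarotsky}. After scaling, it suffices to treat $x^2$ for $x\in[0,1]$. Introduce auxiliary controls with $s_0=x$ and $0\le s_i\le2\min(s_{i-1},1-s_{i-1})$ for $1\le i\le p$. The function $\phi(x)=x-x^2$ satisfies $\phi(s_{i-1})\ge(s_i+\phi(s_i))/4$, with equality when $s_i$ is as large as allowed. Hence the minimum of $x-\sum_{i=1}^p4^{-i}s_i$ over the auxiliary controls lies in $[x^2,x^2+4^{-p}]$. For a prescribed horizon, a value of $p$ polynomial in $L$ and $\log(1/\epsilon)$ changes $J$ by at most $\epsilon$.

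\subsection{One qubit}

Let $H=\omega\sigma_z+u\sigma_x$, with $|u|\le1$, $T=3$ and a large integer $\omega$. The task is to move the Bloch vector from the north pole towards the south pole. The time-optimal version of this problem is studied in \cite{BM}. Put $\vartheta=\arctan(1/\omega)$.

A constant control rotates the sphere about an axis within angle $\vartheta$ of the vertical, so it changes the polar angle by at most $2\vartheta$. A piecewise-constant control therefore needs at least $\pi\omega/4$ pieces to reach the equator.

On the other hand, alternating half-turns with $u=\pm1$ increase the polar angle by $2\vartheta$ each, and each lasts $\frac\pi2\sin\vartheta$. After $\lfloor\pi/2\vartheta\rfloor$ half-turns, the state is within angle $2\vartheta$ of the south pole. The elapsed time is at most $\pi^2/4<3$, and $u=0$ preserves the polar angle until time $T$.

The instance has length $L=O(\log\omega)$, yet every nearly optimal piecewise-constant control has $\Omega(\omega)$ pieces. Any method that lists the pieces takes time exponential in $L$. Theorem~\ref{t:main} uses a linear program whose dimensions do not depend on $\omega$, and returns a pulse program in time polynomial in $\log\omega$ and $1/\epsilon$.

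\end{document}
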